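# MODIFIED POLICY ITERATION WITH A SUBOPTIMALITY TEST IN SEMI-MARKOV DECISION PROCESSES WITHOUT CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract** For finite semi-Markov decision processes in which every action is strictly discounted, Ohno proved that modified policy iteration with a suboptimality test stops, from any starting vector, at the unique optimal policy or at a nearly optimal one. We remove the discounting hypothesis. For finitely many states and actions and arbitrary nonnegative transition weights, we assume only that successive approximations converge from every vector to a common limit. Modified policy iteration with a bounded number of evaluation steps then converges geometrically from every vector, and the assumption cannot be weakened. A suboptimality test that needs no contraction modulus eliminates every suboptimal action and gives finite termination. For substochastic weights, as in stochastic shortest path problems with improper policies, we obtain two further results. With a fixed number of evaluation steps, the iteration count has a bound in which the largest discount factor does not appear. A prescribed schedule of evaluation steps gives convergence on all such processes if and only if there is no $L$ for which the cumulative number of steps at least doubles in every $L$ iterations.

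## 1. Introduction

Modified policy iteration alternates one policy improvement with a finite number of successive approximations to the cost of the new policy. It was studied by van Nunen [15] and by Puterman and Shin [12]. Suboptimality tests, which go back to MacQueen [10] and to Hastings and Mello [9], shorten the improvement routine by discarding actions. Ohno [11, Theorem 4] combined the two devices and proved finite termination for every starting vector and every fixed number of evaluation steps. Other tests for this iteration were given by Puterman and Shin [13]. Recently, Graur, Sidford and Tu [6] used elimination to obtain fast exact algorithms for discounted processes.

These results rest on discounting. Later convergence theorems for an arbitrary starting vector, such as those of Canbolat and Rothblum [3], Bertsekas [1, Chapter 2] and Gargiani et al. [5], also require the operator of every policy to be a contraction. This fails if instantaneous actions can form a cycle, or if some policy in a stochastic shortest path problem never terminates, although successive approximations may still converge from every vector [2]. For such problems, the results known to us either restrict the starting vector so that the iterates are monotone [1, Chapter 3], or change the evaluation routine into an optimal stopping computation, as Yu and Bertsekas [17] do.

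The purpose of this paper is to extend Ohno's theorem to every finite process on which successive approximations converge globally. Neither the starting vector nor the evaluation routine is altered. Since successive approximations are the case of no evaluation steps, this is the largest class on which convergence can hold for every number of steps. The main tool is inequality (3.9), which controls the product of the transition matrices actually used, even when the individual factors are not contractions.

Section 2 defines the class of processes. Section 3 gives the bounds, the test, the algorithm and the main result, Theorem 3. Section 4 bounds the number of iterations for substochastic weights. Section 5 determines, for the same weights, exactly which evaluation schedules guarantee convergence. Under contraction every schedule does [1, Chapter 2], but here doubling the number of steps at each iteration can cause divergence. Section 6 contains examples on the scope of the results.

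## 2. Stable Semi-Markov Decision Processes

Let $I=\{1,\dots,N\}$ be the state space, $K_i$ the finite nonempty action set in state $i$, and $F=\prod_iK_i$. Action $k$ in state $i$ has a real cost $r_{ik}$ and transition weights $q_{ij}(k)\ge0$. In a semi-Markov process with transition probabilities $p_{ij}(k)$, transition time distributions $G_{ij}(t;k)$ and interest rate $\alpha$,
$$q_{ij}(k)=p_{ij}(k)\int_{[0,\infty)}e^{-\alpha t}\,dG_{ij}(t;k).$$
Only the nonnegativity and finiteness of the weights are used below. Put
$$\alpha_i(k)=\sum_jq_{ij}(k),\qquad \beta=\max_{i,k}\alpha_i(k).$$
The hypothesis of [11] gives $\beta<1$. Here $\beta$ is unrestricted unless otherwise stated.

For $f\in F$, let $r(f)$ and $Q(f)$ be its cost vector and weight matrix, and define
$$T(f)v=r(f)+Q(f)v,\qquad Av=\min_{f\in F}T(f)v. \tag{2.1}$$
Both operators are monotone and continuous. Inequalities, extrema, absolute values and positive parts of vectors are componentwise. We use the maximum norm and write $e$ for the vector of ones.

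The cost of a policy $\pi=(f^1,f^2,\dots)$ is $v(\pi)=\limsup_nT(f^1)\cdots T(f^n)0$. A stationary policy $f$ is *transient* if $Q(f)^n\to0$. In that case $T(f)^nv\to v(f)$ for every $v$.

**Definition 1.** The process is *stable* if there is $v^*\in\mathbb R^N$ such that $A^tv\to v^*$ as $t\to\infty$, for every $v\in\mathbb R^N$.

In a stable process, $v^*$ is the only solution of $Av=v$. Define
$$g_{ik}=r_{ik}+\sum_jq_{ij}(k)v_j^*-v_i^*\ge0,\qquad K_i^*=\{k:g_{ik}=0\},\qquad F^*=\prod_iK_i^*.$$
An action outside $K_i^*$ is called *suboptimal*. Let $\Delta$ be the least positive $g_{ik}$, with $\Delta=1$ if there is none. Put $Bx=\max_{f\in F^*}Q(f)x$. The weight vector in the next lemma is a classical device for transient processes [16]. Here it is applied to $F^*$ alone.

**Lemma 1.** Let the process be stable.

(i) There is $z^*\ge e$ with $z^*=e+Bz^*$. With $h=\|z^*\|$,
$$Bz^*\le(1-1/h)z^*. \tag{2.2}$$

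(ii) Every policy satisfies $v(\pi)\ge v^*$. A stationary policy $f$ has $v(f)=v^*$ if and only if $f\in F^*$, and it is then transient.

(iii) For each $v$, the convergence of $A^tv$ is geometric.

*Proof:* Since $A(v^*-x)\le v^*-Bx$, induction gives
$$0\le B^te\le v^*-A^t(v^*-e)\to0 .$$
The operator $B$ is monotone, positively homogeneous and subadditive. As $B^se\le e/2$ for some $s$, the series $\sum_tB^te$ converges. The iterates of $z\mapsto e+Bz$ from $0$ increase and are bounded by this series. Their limit is $z^*$, and $Bz^*=z^*-e$ gives (2.2).

Next, $T(f^1)\cdots T(f^n)0\ge A^n0\to v^*$, so $v(\pi)\ge v^*$. A policy $f\in F^*$ is transient by (2.2) and satisfies $T(f)v^*=v^*$, so $v(f)=v^*$. Conversely, if $v(f)=v^*$, the preceding lower bound shows that $T(f)^n0\to v^*$. Hence $T(f)v^*=v^*$.

Finally, near $v^*$ only actions in $K_i^*$ attain the minimum in (2.1). There $|Ax-v^*|\le B|x-v^*|$, and (iii) follows from (2.2). ∎

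**Lemma 2.** If $\beta\le1$, the process is stable if and only if $Av=v$ has exactly one solution.

*Proof:* Necessity was noted above. Let $v^*$ be the unique solution and let $c\ge0$. The sequence $A^t(v^*+ce)$ decreases and stays above $v^*$. The sequence $A^t(v^*-ce)$ increases and stays below $v^*$. Both limits are fixed points, so both equal $v^*$. For $c=\|v-v^*\|$ these sequences enclose $A^tv$. ∎

Every process with $\beta<1$ is therefore stable. We shall also use the following theorem of Bertsekas and Tsitsiklis [2]: a process with $\beta\le1$ is stable if some stationary policy is transient and every nontransient stationary policy has cost $+\infty$ in some state.

## 3. Modified Policy Iteration and a Test without a Contraction Modulus

The process is assumed stable in this section, except in Corollary 1. A *schedule* is a sequence $m_1,m_2,\dots$ of nonnegative integers. Put $t_0=0$ and $t_n=\sum_{j\le n}(m_j+1)$.

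Let $K_i^n$ be the set of actions retained after iteration $n$, let $F^n=\prod_iK_i^n$, and let $F^0=F$. From an arbitrary $v^0$, choose $f^n\in F^{n-1}$ and compute $w^n$ and $v^n$ by
$$w^n=\min_{f\in F^{n-1}}T(f)v^{n-1}=T(f^n)v^{n-1},\qquad v^n=T(f^n)^{m_n}w^n. \tag{3.1}$$
Ties may be broken in any way. The retained sets are required to satisfy
$$F^*\cup\{f^n\}\subset F^n\subset F^{n-1}. \tag{3.2}$$
This includes the iteration without elimination, in which $F^n=F$.

The bounds in [11] divide by $1-\beta$, so they must be replaced. Write
$$x_{ik}^n=r_{ik}+\sum_jq_{ij}(k)v_j^{n-1},\qquad \delta_n=\|w^n-v^{n-1}\|.$$
Fix $\tau>0$. Starting from $z^0=e$, compute
$$J_i^n=\{f_i^n\}\cup\{k\in K_i^{n-1}:x_{ik}^n\le v_i^{n-1}+\tau/n\},\qquad z_i^n=1+\max_{k\in J_i^n}\sum_jq_{ij}(k)z_j^{n-1}. \tag{3.3}$$
Call iteration $n$ *certified* if
$$z^n\le z^{n-1}+e/2\qquad\text{and}\qquad 2\beta\delta_n\|z^{n-1}\|\le\tau/n. \tag{3.4}$$

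**Theorem 1.** Suppose that $F^*\subset F^{n-1}$ and iteration $n$ is certified. Then $f^n$ is transient, and
$$\ell^n:=v^{n-1}-2\delta_nz^{n-1}\le v^*\le v(f^n)\le v^{n-1}+2\delta_nz^{n-1}=:u^n. \tag{3.5}$$

*Proof:* Put $s_{ik}=z_i^{n-1}-\sum_jq_{ij}(k)z_j^{n-1}$. By (3.4), $s_{ik}\ge1/2$ for $k\in J_i^n$. In particular $Q(f^n)z^{n-1}\le z^{n-1}-e/2$, and $z^{n-1}\ge e$, so $f^n$ is transient. Also $T(f^n)u^n-u^n\le\delta_ne-\delta_ne=0$. Iterating $T(f^n)$ gives $v(f^n)\le u^n$.

For $k\in K_i^{n-1}$,
$$r_{ik}+\sum_jq_{ij}(k)\ell_j^n-\ell_i^n=x_{ik}^n-v_i^{n-1}+2\delta_ns_{ik}.$$
If $k\in J_i^n$, this is at least $-\delta_n+\delta_n=0$. Otherwise it is at least $\tau/n-2\beta\delta_n\|z^{n-1}\|\ge0$. Thus $\ell^n\le T(f^*)\ell^n$ for $f^*\in F^*$. Iterating gives $\ell^n\le v^*$. The middle inequality is Lemma 1(ii). ∎

**Theorem 2.** Under the assumptions of Theorem 1, put $\eta_n=\min_i(\ell_i^n-v_i^n)$. Action $k$ in state $i$ is suboptimal if
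$$x_{ik}^{n+1}+\alpha_i(k)\eta_n>u_i^n. \tag{3.6}$$

*Proof:* Since $v^*\ge v^n+\eta_ne$, the left side is at most $v_i^*+g_{ik}$. The right side is at least $v_i^*$. ∎

This test has the form introduced by Hastings and Mello [9], so it can be applied during the improvement routine.

**Algorithm:**

*Step 1:* Choose $v^0$, a schedule, $\tau>0$ and $\varepsilon\ge0$. Set $z^0=e$, $K_i^0=K_i$ and $n=1$.

*Step 2:* Compute $w^n$, $f^n$ and $z^n$ by (3.1) and (3.3). If $n>1$ and iteration $n-1$ was certified, form $K_i^n$ by deleting from $K_i^{n-1}$ every $k\ne f_i^n$ with $x_{ik}^n+\alpha_i(k)\eta_{n-1}>u_i^{n-1}$. Otherwise set $K_i^n=K_i^{n-1}$. If all $K_i^n$ are singletons, stop and return $f^n$.

*Step 3:* If (3.4) holds, compute $\ell^n$ and $u^n$. If in addition $4\delta_n\|z^{n-1}\|<\varepsilon$, stop and return $f^n$.

*Step 4:* Compute $v^n$ by (3.1), and compute $\eta_n$ if the iteration is certified. Increase $n$ by one and go to Step 2.

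Theorems 1 and 2 show by induction that the algorithm maintains (3.2).

**Remark 1.** The test costs one additional inner product for each action in $J_i^n$. Related bounds use expected numbers of transitions (Hansen [7]), an auxiliary iteration (Quatmann and Katoen [14]), or the verification of a guessed bound (Hartmanns and Kaminski [8]). The construction above draws on these ideas. Restricting (3.3) to nearly minimizing actions is what permits nontransient policies together with costs of either sign.

We now turn to convergence. Put $\Pi_0$ equal to the identity matrix, and
$$\Pi_n=Q(f^n)^{m_n+1}\Pi_{n-1},\qquad \sigma_n=\|\Pi_ne\|,\qquad b_n=\max_i\frac{(v_i^n-v_i^*)^+}{z_i^*},\qquad \Gamma_n=\Big\|\sum_{j=1}^{m_n}Q(f^n)^j\Big\|.$$
The first two inequalities of the next lemma are matrix forms of estimates in Ohno's proof. When $\beta<1$, they suffice because $\sigma_n\le\beta^{t_n}$. The third inequality takes the place of that bound.

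**Lemma 3.** Under (3.1) and (3.2), for all $n\ge0$ and $c>0$,
$$w^{n+1}-v^n\le\delta_1\Pi_ne, \tag{3.7}$$
$$b_{n+1}\le(1-1/h)b_n+\delta_1\Gamma_{n+1}\sigma_n, \tag{3.8}$$
$$c\,\Pi_ne\le v^n-A^{t_n}(v^0-ce). \tag{3.9}$$

*Proof:* Inequality (3.7) is clear for $n=0$. For $n\ge1$, the inclusion $f^n\in F^n$ gives
$$w^{n+1}-v^n\le T(f^n)v^n-v^n=Q(f^n)^{m_n+1}(w^n-v^{n-1}),$$
and (3.7) follows by induction. Consequently
$$v^{n+1}-w^{n+1}=\sum_{j=1}^{m_{n+1}}Q(f^{n+1})^j(w^{n+1}-v^n)\le\delta_1\Gamma_{n+1}\sigma_ne. \tag{3.10}$$
For $f^*\in F^*\subset F^n$, (2.2) gives
$$w^{n+1}-v^*\le Q(f^*)(v^n-v^*)\le(1-1/h)b_nz^*.$$
Adding these inequalities and using $e\le z^*$ proves (3.8).

Now keep the policies $f^1,\dots,f^n$ fixed and apply their operators to $v^0-ce$. The operators are affine, so
$$T(f^n)^{m_n+1}\cdots T(f^1)^{m_1+1}(v^0-ce)=v^n-c\,\Pi_ne.$$
Each $T(f)$ is monotone and dominates $A$. The left side is therefore at least $A^{t_n}(v^0-ce)$, which proves (3.9). ∎

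Inequality (3.8) bounds the excess of the iterates over $v^*$ in terms of $\sigma_n$. Inequality (3.9) bounds $\sigma_n$ in terms of that excess, with a factor $1/c$ that is at our disposal.

**Lemma 4.** Assume (3.1), (3.2) and $\Gamma:=\sup_n\Gamma_n<\infty$. Choose $c>0$ with $c\ge2\delta_1\Gamma h^2$, and put
$$a_n=\|(v^*-A^{t_n}(v^0-ce))^+\|,\qquad \lambda=1-\frac1{2h}.$$
Then
$$-a_ne\le v^n-v^*\le b_nz^*,\qquad b_{n+1}\le\lambda b_n+\frac{a_n}{2h^2}. \tag{3.11}$$
In particular, $v^n\to v^*$ geometrically.

*Proof:* The lower bound follows from (3.9) and $\Pi_ne\ge0$. The upper bound is the definition of $b_n$. Inequality (3.9) also gives $\sigma_n\le(hb_n+a_n)/c$, and substitution in (3.8) gives the recursion. By Lemma 1(iii) and $t_n\ge n$, the sequence $a_n$ tends to zero geometrically. Hence so does $b_n$. ∎

The following is the main theorem.

**Theorem 3.** Let the process be stable and the schedule bounded. For every $v^0$ and every $\tau>0$, the following hold.

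(i) If the two stopping rules are ignored, then $v^n\to v^*$ geometrically. For all sufficiently large $n$, iteration $n$ is certified and $K_i^n=K_i^*$ for every $i$.

(ii) For every $\varepsilon>0$, the algorithm stops after finitely many iterations. A policy returned in Step 2 is the unique optimal stationary policy. A policy $f$ returned in Step 3 satisfies $\|v(f)-v^*\|<\varepsilon$, and it is optimal if $\varepsilon\le\Delta$.

(iii) If the optimal stationary policy is unique, the algorithm with $\varepsilon=0$ stops in Step 2.

*Proof:* A bounded schedule has $\Gamma<\infty$, so Lemma 4 gives geometric convergence. Put $d_n=(1+\beta)\|v^{n-1}-v^*\|$. Then
$$|x_{ik}^n-v_i^{n-1}-g_{ik}|\le d_n .$$
Since $g_{ik}\ge0$ and $K_i^*\subset K_i^{n-1}$, this implies $\delta_n\le d_n$. For all large $n$,
$$d_n\le\tau/n\qquad\text{and}\qquad d_n+\tau/n<\Delta. \tag{3.12}$$

Under (3.12), the actions that meet the threshold in (3.3) are exactly those of $K_i^*$. The minimizing action $f_i^n$ is one of them. Thus $J_i^n=K_i^*$ and $z^n=e+Bz^{n-1}$, so
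$$|z^n-z^*|\le B|z^{n-1}-z^*|. \tag{3.13}$$
By (2.2), $z^n\to z^*$. Since also $n\delta_n\to0$, every sufficiently late iteration is certified.

It follows that $\ell^n\to v^*$, $u^n\to v^*$ and $\eta_n\to0$. The difference between the two sides of (3.6) tends to $g_{ik}$. Each suboptimal action therefore eventually satisfies (3.6) and differs from the minimizing action, so it is deleted. This proves (i). Statement (iii) follows from (i) and Lemma 1(ii).

Since $\delta_n\|z^{n-1}\|\to0$, the algorithm stops whenever $\varepsilon>0$. At a stop in Step 2, (3.2) gives $F^*=\{f^n\}$. At a stop in Step 3, (3.5) gives $\|v(f^n)-v^*\|<\varepsilon$. Moreover,
$$v(f^n)=T(f^n)v(f^n)\ge T(f^n)v^*,$$
so $g_{ik}<\varepsilon$ for $k=f_i^n$ and every $i$. If $\varepsilon\le\Delta$, this forces $f^n\in F^*$. ∎

The boundedness of the schedule was used only to obtain $\Gamma<\infty$.

**Corollary 1.** For any finite process with nonnegative weights, the following are equivalent:

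(a) the process is stable;

(b) there is a vector to which modified policy iteration without elimination converges, for every starting vector and every bounded schedule.

If $\beta\le1$, both are equivalent to the unique solvability of $Av=v$.

*Proof:* Lemma 4 shows that (a) implies (b). The schedule $m_n=0$ gives the converse. The last assertion is Lemma 2. ∎

**Remark 2.** The equivalence of (a) and (b) extends to countable $I$ and arbitrary action sets. Assume that costs and row sums are bounded, that the minima in (2.1) are attained, and that vectors are bounded and convergence is uniform.

Given $\gamma>0$, choose $L$ with $A^L(v^*+\gamma e)\le v^*+(\gamma/2)e$. As $A^L$ is concave and fixes $v^*$, the same inequality holds for every larger $\gamma$. Inequalities (3.9) and (3.10) remain valid, and $\sigma_{n+1}$ is at most a fixed multiple of $\sigma_n$. Hence $v^{n+L}\le A^Lv^n+C\sigma_ne$ for some $C>0$ independent of $n$. Put $s_n=\|(v^n-v^*)^+\|$ and use (3.9) with $c=4C$. This gives
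$$s_{n+L}\le(s_n+\gamma)/2+s_n/4+o(1),$$
so $\limsup s_n\le2\gamma$. As $\gamma$ is arbitrary and $v^n\ge A^{t_n}v^0$, uniform convergence follows.

## 4. The Number of Iterations

In this section the process is finite and stable, and $\beta\le1$. The number $h$ is then the largest expected discounted number of decisions when only optimal actions are used. If $\beta<1$, it is at most $1/(1-\beta)$, and it may be much smaller. Put
$$\theta=\Delta/h,\qquad \underline v=v^*-\theta z^*.$$

**Lemma 5.** We have $A\underline v\ge\underline v+\theta e$. If $t'$ is a nonnegative integer and $x\ge v^*-t'\theta e$, then
$$A^tx\ge v^*-\Delta(1-1/h)^{t-t'}e\qquad(t\ge t'). \tag{4.1}$$

*Proof:* For $0\le s\le\theta$, every action satisfies
$$g_{ik}+s\Big(z_i^*-\sum_jq_{ij}(k)z_j^*\Big)\ge s.$$
For $k\in K_i^*$ this follows from $z^*=e+Bz^*$. For other $k$, the left side is at least $\Delta+s(1-h)\ge s$. Hence
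$$A(v^*-sz^*)\ge v^*-sz^*+se\ge v^*-s(1-1/h)z^*. \tag{4.2}$$
The case $s=\theta$ is the first assertion.

Since $\beta\le1$, it follows that $A(\underline v-De)\ge\underline v-(D-\theta)e$ for $D\ge0$. Starting from $x\ge\underline v-t'\theta e$, we obtain $A^{t'}x\ge\underline v$. Now apply (4.2) repeatedly and use $\theta z^*\le\Delta e$. ∎

**Theorem 4.** Let the process be stable with $\beta\le1$, let $m_n=m$ for all $n$, and let $\varepsilon>0$. Put
$$R=\max\{\|v^0-v^*\|,\Delta,\tau,\varepsilon\},\qquad n_0=\lceil5h^3R/\Delta\rceil.$$
With the stopping rules ignored,
$$\|v^n-v^*\|\le10(m+1)h^3R\,\lambda^{n-n_0}\qquad(n\ge n_0). \tag{4.3}$$
The algorithm stops after
$$O\!\left(\frac{h^3R}{\Delta}+h\log\frac{(m+1)R}{\min\{\varepsilon,\tau\}}\right) \tag{4.4}$$
iterations, where the implied constant is absolute.

*Proof:* We have $\Gamma\le m$ and $\delta_1\le2R$. Apply Lemma 4 with $c=4(m+1)h^2R$, and put $E=R+c\le5(m+1)h^2R$. Since $A$ is nonexpansive, $a_n\le E$ for all $n$. By (3.11) and induction, $b_n\le E$ as well.

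As $t_{n_0}\theta\ge E$, Lemma 5 gives $a_n\le E(1-1/h)^{n-n_0}$ for $n\ge n_0$. Summing the recursion in (3.11) yields
$$b_n\le E\lambda^{n-n_0}+\frac E{2h^2}\cdot\frac{\lambda^{n-n_0}}{\lambda-(1-1/h)}\le2E\lambda^{n-n_0}.$$
This proves (4.3).

Put $\mu=\min\{\varepsilon,\tau\}$. For $n\ge2(n_0+1)$,
$$n\lambda^{n-1-n_0}\le n\exp\!\big(-n/(4h)\big)\le8h\exp\!\big(-n/(8h)\big).$$
Hence there is $n_1\ge2(n_0+1)$, of the order (4.4), such that $d_n\le\mu/(10hn)$ for all $n\ge n_1$. Condition (3.12) holds for these $n$.

Equation (3.3) gives $\|z^{n_1-1}\|\le n_1$, so $|z^{n_1-1}-z^*|\le n_1z^*$. By (3.13) and (2.2), after $O(h\log(4hn_1))$ further iterations both $z^{n-1}$ and $z^n$ lie within $1/4$ of $z^*$. This number is again of the order (4.4), because $h\log(n_1/h)\le n_1$. At that point $\|z^{n-1}\|\le2h$ and $4\delta_n\|z^{n-1}\|\le4\mu/(5n)$. Both (3.4) and the stopping condition of Step 3 hold. ∎

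Some dependence on the numerical data is to be expected. Even under discounting, modified policy iteration is not strongly polynomial [4].

## 5. Unbounded Evaluation Schedules

Ohno [11, Remark 4] suggests letting the number of evaluation steps vary. For $\beta\le1$, we determine which prescribed schedules are safe.

**Definition 2.** A schedule is *lacunary* if there is an integer $L\ge1$ such that $t_{n+L}\ge2t_n$ for all $n\ge1$.

For instance, $m_n=2^n$ is lacunary, and no schedule of subexponential growth is.

**Theorem 5.** Fix a schedule.

(i) If it is not lacunary, all conclusions of Theorem 3 hold for every stable process with $\beta\le1$. The iteration without elimination also converges geometrically from every vector.

(ii) If it is lacunary, there are a stable process with $\beta=1$, positive costs and two actions in each state, and a starting vector, for which every component of $v^n$ tends to $+\infty$. On this example the algorithm deletes no action and never stops, however ties are broken.

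*Proof of (i):* It suffices to show that $\Gamma<\infty$. Since $\beta\le1$, the sequence $\sigma_n$ is nonincreasing and at most $1$, and $\Gamma_n\le m_n$. We first prove that $\sigma_n\to0$.

Fix an integer $L\ge1$ and $\gamma>0$. There are arbitrarily large $n$ with
$$t_{n+L}\le(1+\gamma)t_n. \tag{5.1}$$
Indeed, suppose that (5.1) failed for all $n\ge n'$, and choose $k$ with $(1+\gamma)^k\ge2$. Then $t_{n+n'+kL}\ge2t_n$ for every $n\ge1$, and the schedule would be lacunary.

By (3.8), $b_n\le b_0+\delta_1t_n$. For $n$ satisfying (5.1), another $L$ applications of (3.8) give
$$b_{n+L}\le(1-1/h)^L(b_0+\delta_1t_n)+\delta_1\gamma t_n.$$
Use (3.9) at iteration $n+L$ with $c=\theta t_n-\|v^0-v^*\|$, which is positive for large $n$. Lemma 5 with $t'=t_n$ gives
$$\sigma_{n+L}\le\frac{hb_{n+L}+\Delta}{\theta t_n-\|v^0-v^*\|}.$$
Letting $n\to\infty$ along (5.1), we obtain
$$\lim_n\sigma_n\le\frac{h\delta_1}{\theta}\big((1-1/h)^L+\gamma\big).$$
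Since $L$ and $\gamma$ are arbitrary, $\sigma_n\to0$.

For all large $n$ we thus have $\delta_1\sigma_n\le\theta/2$. Write $f=f^{n+1}$ and $x=v^n-\underline v$. By Lemma 5 and (3.7),
$$x-Q(f)x=\big(T(f)\underline v-\underline v\big)-\big(T(f)v^n-v^n\big)\ge(\theta/2)e.$$
Multiplying by $Q(f)^j$ and summing over $0\le j<t$ gives
$$(\theta/2)\sum_{j<t}Q(f)^je\le x-Q(f)^tx\le2\|x\|e.$$
Hence $\sum_jQ(f)^j$ converges for every policy used at a sufficiently late iteration. There are finitely many policies, so $\Gamma<\infty$.

*Proof of (ii):* Take $L$ as in Definition 2. Put $P=L+2$ and $s_k=L+1-k$ for $0\le k\le L$. For $j=0,1$, introduce a state $C_j$ and states $X_{j,0},\dots,X_{j,L}$, with the following actions.

| State | Action | Cost | Transition weights |
|---|---|---|---|
| $C_j$ | continue | $1/4$ | $1$ to $C_{1-j}$ |
| $C_j$ | exit | $P+1$ | $1/4$ to each of $X_{0,L}$ and $X_{1,L}$ |
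| $X_{j,k}$ | follow | $1+1/4$ | $1$ to $X_{j,k-1}$, or to $C_j$ if $k=0$ |
| $X_{j,k}$ | stay | $s_k+1/4$ | $1$ to $X_{j,k}$ |

The policy that always follows or exits is transient. All costs are positive, so every nontransient stationary policy has infinite cost in some state. The process is stable by the theorem of [2] quoted in Section 2. Let $v^0(C_1)=P$, and let all other components of $v^0$ be zero.

Put $y^n=v^n-(t_n/4)e$. Every action other than exit has row sum one. As long as no exit has been chosen, $y^n$ therefore evolves by (3.1) with the costs of those actions reduced by $1/4$, and comparisons among them are unaffected. In particular $y^n\ge0$, and the values $0$ and $P$ at $C_0$ and $C_1$ change places at each application of a policy operator. Three facts hold during this period.

(a) *Some $X_{j,0}$ stays in iteration 1, and in at least one of any two consecutive iterations.*

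The state $X_{1,0}$ stays in iteration 1 because $s_0<1+P$. Suppose that both $X_{0,0}$ and $X_{1,0}$ follow in iteration $n$. Choose $j$ with $y^n(C_j)=P$. One step earlier the value at $C_j$ was $0$, so $y^n(X_{j,0})=1$. Since $s_0+1<1+P$, this state stays in iteration $n+1$.

(b) *If $k<L$ and $X_{j,k}$ stays in iteration $n$, then $X_{j,k+1}$ stays in iteration $n+1$.*

We must show that
$$s_{k+1}+y^n(X_{j,k+1})<1+y^n(X_{j,k}). \tag{5.2}$$
If $X_{j,k+1}$ follows in iteration $n$, then $y^n(X_{j,k+1})=1+y^n(X_{j,k})-s_k$, and (5.2) holds because $s_{k+1}<s_k$. If it stays, the weak form of (5.2) held for $y^{n-1}$. During the iteration the left side grows by $(m_n+1)s_{k+1}$ and the right side by $(m_n+1)s_k$. This again gives (5.2).

(c) *For some $j$, $y^n(X_{j,L})\ge t_n/2$.*

This is trivial for $n=0$. Suppose that $X_{j,0}$ stays in iteration $\nu$, where $0\le n-\nu\le L$. By (b), $X_{j,k}$ stays in iteration $\nu+k$ for $0\le k\le n-\nu$. In that iteration the set $\{X_{j,k},\dots,X_{j,L}\}$ is closed under the chosen policy, and all its reduced costs are at least $1$. The minimum of $y$ over this set thus grows by at least $m_{\nu+k}+1$. The sets shrink as $k$ increases, so
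$$y^n(X_{j,L})\ge t_n-t_{\nu-1}.$$
If $1\le n\le L$, take $\nu=1$. If $n>L$, fact (a) supplies $\nu\in\{n-L,n-L+1\}$, and $t_{\nu-1}\le t_{n-L}\le t_n/2$. This proves (c).

Now assume that no exit is chosen in the first $n$ iterations. By (c), the value of exit in iteration $n+1$ is
$$P+1+\tfrac14\big(v^n(X_{0,L})+v^n(X_{1,L})\big)\ge P+1+t_n/4.$$
The value of continue is at most $P+1/4+t_n/4$. By induction, exit is never chosen, and $v^n\ge(t_n/4)e\to\infty$.

Every $Q(f^n)$ in this sequence is stochastic. By Theorem 1 no iteration is certified, so the algorithm follows the same sequence, deletes nothing and never stops. ∎

## 6. Examples

**Example 1.** Take a semi-Markov process with a positive interest rate in which some actions, such as switching a server, take no time. Suppose that these actions have positive costs and that some stationary policy is transient. A nontransient stationary policy has a closed class of instantaneous actions, and hence infinite cost in some state. The process is stable by [2], so Theorems 3 to 5 apply. If a nontransient policy exists, its operator is not a contraction in any norm.

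**Example 2.** Let
$$Av=\big(\min\{0,\,1+v_1\},\ \min\{0,\,1+v_1+v_2\}\big).$$
Under successive approximations the first component reaches $0$ in finitely many steps, and then so does the second. The process is stable, and Theorem 3 applies. One policy has the matrix $\begin{pmatrix}1&0\\1&1\end{pmatrix}$, whose powers are unbounded. No change of norm makes all the policy operators even nonexpansive.

**Example 3.** Take one state with two actions: stop at cost $0$, or remain with weight $1$ at cost $\Delta$. Then $v^*=0$ and $h=1$. From $v^0=-R$, the suboptimal action is chosen in at least $(R/\Delta-1)/(m+1)$ iterations. For fixed $m$, the linear dependence on $R/\Delta$ in (4.4) therefore cannot be improved.

**Example 4.** The contractive theory extends to nonlinear monotone operators [1, 3]. Corollary 1 does not. Let
$$T_1(x,y)=\big(x/2,\ (x-1)^+\big),\qquad T_2(x,y)=\big(1+y,\ (x-1)^+\big).$$
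Both operators are monotone and nonexpansive. Their minimum has the unique fixed point $(0,0)$, and its iterates converge from every vector by the argument of Lemma 2. At $(3,0)$, however, the minimizing operator is $T_2$, and
$$T_2(3,0)=(1,2),\qquad T_2(1,2)=(3,0).$$
With $m=1$ the iteration remains at $(3,0)$. The affine structure used in (3.9) thus cannot be replaced by monotonicity and nonexpansiveness.

## 7. Concluding Remarks

For finite processes with nonnegative weights, global convergence of successive approximations implies global convergence of modified policy iteration with every bounded schedule. The test of Section 3 turns this into finite termination without a contraction modulus. For substochastic weights, unique solvability of the optimality equation is all that is needed, and the prescribed schedules that can fail are exactly the lacunary ones.

As in [11], the stopping rule of Step 2 applies only when the optimal policy is unique. With several optimal policies, the algorithm returns one of them whenever $0<\varepsilon\le\Delta$, but it certifies only $\varepsilon$-optimality. We have not characterized the safe unbounded schedules for $\beta>1$, and we do not claim that the factor $h^3$ in (4.4) is best possible.

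## References

[1] Bertsekas, D.P.: *Abstract Dynamic Programming*, 3rd ed., Athena Scientific, Belmont, 2022.

[2] Bertsekas, D.P., and Tsitsiklis, J.N.: An Analysis of Stochastic Shortest Path Problems, *Mathematics of Operations Research*, Vol.16 (1991), 580-595.

[3] Canbolat, P.G., and Rothblum, U.G.: (Approximate) Iterated Successive Approximations Algorithm for Sequential Decision Processes, *Annals of Operations Research*, Vol.208 (2013), 309-320.

[4] Feinberg, E.A., Huang, J., and Scherrer, B.: Modified Policy Iteration Algorithms Are Not Strongly Polynomial for Discounted Dynamic Programming, *Operations Research Letters*, Vol.42 (2014), 429-431.

[5] Gargiani, M., Sieber, R., Balta, E., Liao-McPherson, D., and Lygeros, J.: Inexact Policy Iteration Methods for Large-Scale Markov Decision Processes, arXiv:2404.06136, 2024.

[6] Graur, A., Sidford, A., and Tu, T.-W.: Randomization for Faster Exact Optimization of Discounted Markov Decision Processes, arXiv:2606.05110, 2026.

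[7] Hansen, E.A.: Error Bounds for Stochastic Shortest Path Problems, *Mathematical Methods of Operations Research*, Vol.86 (2017), 1-27.

[8] Hartmanns, A., and Kaminski, B.L.: Optimistic Value Iteration, *Computer Aided Verification (CAV 2020)*, Springer, 2020, 488-511.

[9] Hastings, N.A.J., and Mello, J.M.C.: Tests for Suboptimal Actions in Discounted Markov Programming, *Management Science*, Vol.19 (1973), 1019-1022.

[10] MacQueen, J.: A Test for Suboptimal Actions in Markovian Decision Problems, *Operations Research*, Vol.15 (1967), 559-561.

[11] Ohno, K.: A Unified Approach to Algorithms with a Suboptimality Test in Discounted Semi-Markov Decision Processes, *Journal of the Operations Research Society of Japan*, Vol.24, No.4 (1981).

[12] Puterman, M.L., and Shin, M.C.: Modified Policy Iteration Algorithms for Discounted Markov Decision Problems, *Management Science*, Vol.24 (1978), 1127-1137.

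[13] Puterman, M.L., and Shin, M.C.: Action Elimination Procedures for Modified Policy Iteration Algorithms, *Operations Research*, Vol.30 (1982), 301-318.

[14] Quatmann, T., and Katoen, J.-P.: Sound Value Iteration, *Computer Aided Verification (CAV 2018)*, Springer, 2018, 643-661.

[15] Van Nunen, J.A.E.E.: *Contracting Markov Decision Processes*, Mathematical Centre Tracts 71, Amsterdam, 1976.

[16] Veinott, A.F., Jr.: Discrete Dynamic Programming with Sensitive Discount Optimality Criteria, *Annals of Mathematical Statistics*, Vol.40 (1969), 1635-1660.

[17] Yu, H., and Bertsekas, D.P.: Q-Learning and Policy Iteration Algorithms for Stochastic Shortest Path Problems, *Annals of Operations Research*, Vol.208 (2013), 95-132.
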